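\documentclass[prb,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Statistics of open channels in non-ideal chaotic cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the transmission eigenvalues closest to one in a chaotic cavity with tunnel barriers in both leads, for all three Dyson classes, when the number $N$ of channels is large and each barrier has conductance of order $N$. The tunneling probabilities may differ from channel to channel, subject to a bound that prevents a few channels from dominating. We prove that below an explicit threshold the barriers change the limiting joint law of these eigenvalues only by a scale factor, which we compute. In a window of relative width $N^{-1/2}$ around the threshold, their distance from one is of order $N^{-3/2}$ instead of $N^{-2}$. There they obey a different universal law, which we characterize by finite-dimensional integrals. At a fixed relative distance beyond the threshold there is a gap.
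\end{abstract}

\maketitle

\section{Introduction}

Phase-coherent transport through a chaotic cavity is described by a random scattering matrix $S$.\cite{been} This matrix is unitary. It is also symmetric for Dyson index $\beta=1$ and self-dual for $\beta=4$, the two cases with time-reversal symmetry, and has no further constraint for $\beta=2$. Let the leads carry $N_1$ and $N_2$ channels, with $N=N_1+N_2$, and let $r$ be the reflection block of lead 1. We write $R_1\le R_2\le\cdots$ for the eigenvalues of $r^\dagger r$, counting Kramers pairs once. The transmission eigenvalues are $T_i=1-R_i$. Eigenvectors with $R_i$ close to zero are the \emph{open channels}, the wavefronts that cross the cavity almost without reflection.

For ideal leads $S$ belongs to a circular ensemble, and for $N_1\le N_2$ the joint probability density (jpd) of the $R_i$ is
\be\label{jacobi}
P(R)\propto|\Delta(R)|^\beta\prod_i(1-R_i)^{\beta(N_2-N_1+1)/2-1},
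\ee
with $\Delta$ the Vandermonde determinant. Rescaling the $T_i$ gives $\Pr(R_1>x)=(1-x)^{\beta N_1N_2/2}$. As $N_1=N_2\to\infty$, the numbers $N_1N_2R_i$ converge to the hard-edge, or Bessel, process of class $\beta$.\cite{forr}

Real contacts have tunneling probabilities $\Gamma_j=1-\gamma_j\in(0,1]$. Then $S$ follows the Poisson kernel,\cite{brou} which is the law of
\be\label{poisson}
S=\sqrt\gamma+\sqrt\Gamma\,S_0(1+\sqrt\gamma\,S_0)^{-1}\sqrt\Gamma
\ee
with $S_0$ circular. For one non-ideal lead, the jpd was found by Vidal and Kanzieper\cite{vk} at $\beta=2$ and later expressed by hypergeometric functions of matrix arguments in all three classes.\cite{jvk} Rodr\'iguez-P\'erez, Marino, Novaes and Vivo\cite{rmnv} wrote the $\beta=2$ density as \eqref{jacobi} times a series in $\gamma$. They computed transport moments to second order, and asked about higher orders, two non-ideal leads and the other symmetry classes. Moments have since been studied semiclassically.\cite{semi} The large-$N$ density of the $T_i$ is known from diagrams and circuit theory.\cite{bb,naz} It shows that open channels disappear when the barriers are too unequal, a transition studied by Mac\^edo and Souza.\cite{ms}

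Our goal is the law of the individual open channels, with both leads non-ideal, in all three classes, and with no expansion in $\gamma$. We show that on this microscopic scale the behavior of the ideal cavity survives up to the transition, and we determine what replaces it there.

We know of no earlier limit theorem at this edge for a cavity with barriers. The closest result is that of Che and Lopatto\cite{cl} on the least singular value of a sum of bi-unitarily or bi-orthogonally invariant matrices. It concerns a non-critical regime and does not cover symmetric or self-dual matrices. The scale $N^{-3/2}$ is known for shifted Ginibre matrices\cite{ces} and for the determinantal hard-edge Pearcey process.\cite{kmw} Local limits for disordered wires at $\beta=2$ were obtained by Wang and Wolfs.\cite{ww} We borrow two ideas. Small singular values can be read from finite random compressions of the inverse matrix, as in the work of Tao and Vu\cite{tv} and of Olshanski and Vershik.\cite{ov} Null vectors can be studied by a Kac-Rice formula, as Fyodorov and co-workers do for Gaussian ensembles.\cite{kr}

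\section{Three regimes}

For $0\le\lambda<1$ define
\be
y_j(\lambda)=\frac{\Gamma_j}{1-\lambda\Gamma_j}\ \text{ in lead 1},\qquad
y_j(\lambda)=\frac{\Gamma_j}{1-(1-\lambda)\Gamma_j}\ \text{ in lead 2},
\ee
and let $g_1(\lambda)$ and $g_2(\lambda)$ be the sums of the $y_j$ over the two leads. Since $g_1$ increases and $g_2$ decreases, they cross at most once. The threshold is reached when the crossing point leaves $(0,1)$. Convergence of a sequence $(R_i)$ will mean joint convergence in law of any finite number of terms.

\medskip\noindent\textbf{Theorem.} \emph{Fix $\beta\in\{1,2,4\}$ and $\eta>0$. Let $N\to\infty$, with $\sum\Gamma_j\ge\eta N$ in each lead.}

\emph{(i) Suppose that $g_1(\lambda)=g_2(\lambda)=g$ at a point $\lambda=\lambda_N$ with $\lambda(1-\lambda)\sqrt N\to\infty$, and that all $y_j(\lambda)\le1/\eta$. Then $\big(\lambda(1-\lambda)g^2R_i\big)_{i\ge1}$ has the same limit as $(N_1N_2R_i)_{i\ge 1}$ in the ideal cavity with $N_1=N_2$. In particular}
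\be\label{expo}
\Pr\big(\lambda(1-\lambda)g^2R_1>x\big)\to e^{-\beta x/2}\qquad(x\ge0).
\ee

\emph{(ii) Suppose that $\gamma_j\ge\eta$ in lead 2. Put $g=g_1(0)$ and $h=\sum_jy_j(0)^2$, summed over both leads, and suppose that}
\be
\frac{g_2(0)-g_1(0)}{\sqrt h}\to s\in\mathbb R .
\ee
\emph{Then $\big(g^2R_i/\sqrt h\big)_{i\ge1}$ converges to an infinite sequence $0<\xi_1\le\xi_2\le\cdots$ of finite random numbers. Its law depends only on $\beta$ and $s$ and is determined by \eqref{crit} and \eqref{laplace} below. It is not a rescaling of the law in (i).}

\emph{(iii) Suppose that $\gamma_j\ge\eta$ in lead 2 and $g_2(0)\le g_1(0)-\eta N$. Then $\Pr(R_1>x_0)\to1$ for some $x_0>0$ depending only on $\eta$.}
\medskip

The eigenvalues $R_i<1$ are the same for both leads, so the leads may be exchanged. The bound on the $y_j$ in (i) holds for some $\eta$ whenever $\lambda$ stays away from $0$ and $1$. For example, take $N_1=N_2$ and fixed tunneling probabilities $\Gamma$ in one lead and $\Gamma'$ in the other. The three cases occur when $|1/\Gamma-1/\Gamma'|$ is less than, equal to, or greater than one. In the first case
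\be
\lambda(1-\lambda)g^2=N_1^2\,\frac{1-(1/\Gamma-1/\Gamma')^2}{(1/\Gamma+1/\Gamma'-1)^2}.
\ee

\section{Probing the inverse reflection matrix}\label{sec:probe}

Let $n=N$ for $\beta=1,2$ and $n=2N$ for $\beta=4$, and put $\theta=N/n$. From now on the index $j$ takes $n$ values, and diagonal matrices are constant on Kramers pairs. Let $J$ be the identity for $\beta=1,2$ and a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ for $\beta=4$. Let $\cS_m$ be the space of complex $m\times m$ matrices with $X^T=\eps X$, where $\eps=1$ for $\beta=1$ and $\eps=-1$ for $\beta=4$. For $\beta=2$ it contains all matrices. Its unitary elements form $\cU_m$. A bar denotes complex conjugation. We write formulas for $\beta=1,4$ and indicate the simplifications for $\beta=2$. By continuity of \eqref{poisson} we may assume that all $\gamma_j>0$.

Let $d_j=\sqrt{\gamma_j}$ in lead 1 and $d_j=1/\sqrt{\gamma_j}$ in lead 2. Define
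\be
t=1-d^2,\qquad D=dJ,\qquad U=S_0J,\qquad G=(U+D)^{-1}.
\ee
The matrix $U$ is uniform in $\cU_n$. By \eqref{poisson}, the incoming wave $\Gamma^{-1/2}(1+\sqrt\gamma S_0)\psi$ produces the outgoing wave $\Gamma^{-1/2}(\sqrt\gamma+S_0)\psi$. Requiring that nothing enters from lead 2 shows that $r^{-1}$ is the lead 1 block of $\sqrt\gamma+\sqrt\Gamma(S_0+d)^{-1}\sqrt\Gamma$. Put $f_j=\Gamma_j$ in lead 1 and $f_j=0$ in lead 2. Then
\be\label{reduction}
\text{the singular values of $r^{-1}$ and of $f^{1/2}Gf^{1/2}$ differ by at most one.}
\ee

To sample $G$ we attach $k$ auxiliary modes, or probes, with $k$ even and $n\ge2k$. Let $\tilde U$ be uniform in $\cU_{n+k}$, with blocks $U_{11},U_{12},U_{21},U_{22}$, where $U_{22}$ is $k\times k$. Consider the equation
\be\label{wave}
\tilde U\Psi=\Phi,\qquad \Psi=\begin{pmatrix}V\\a\end{pmatrix},\qquad\Phi=\begin{pmatrix}-DV\\b\end{pmatrix},
\ee
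where $V$ is $n\times k$ and $a,b$ are $k\times k$. Almost surely it has a unique solution with $a=1$, and then $b=\zeta=U_{22}-U_{21}(U_{11}+D)^{-1}U_{12}\in\cS_k$. We call $(V,a,b)$, taken modulo right multiplication by $GL_k(\mathbb C)$, the \emph{probe wave}.

Closing the probes with a mirror\cite{ner} gives $U=U_{11}-wU_{21}\in\cU_n$, where $w=U_{12}(U_{22}+J)^{-1}$. The two block rows of \eqref{wave} yield
\be\label{Gw}
V(b+Ja)^{-1}=-Gw .
\ee
For $o\in U(n)$, replacing $\tilde U$ by $(o\oplus1)\tilde U(o\oplus1)^T$ sends $(U,w)$ to $(oUo^T,ow)$. So $U$ is uniform, and given $U$ the law of $w$ is invariant under the stabilizer of $U$. Unitarity of $\tilde U$ implies $U\bar w=-wJ$. The solutions of this equation form a real vector space $\mathcal W$, a copy of the real ($\beta=1$) or quaternion ($\beta=4$) matrices, on which the stabilizer acts as the orthogonal or symplectic group. For $\beta=2$, $\mathcal W$ contains all complex $n\times k$ matrices and the group is $U(n)$. Since $U_{22}\to0$, we have $w^\dagger w\to1$ in probability. The polar decomposition therefore gives a coupling
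\be\label{gauss}
\sqrt n\,w=\Omega X_n,\qquad X_n\to1\text{ in probability},
\ee
where, given $U$, $\Omega$ is an isotropic Gaussian element of $\mathcal W$ with $\langle\Omega^\dagger\Omega\rangle=n$. The probe wave is thus $G$ applied to Gaussian vectors.

\section{Exact distribution of the probe wave}

We write $A=a^\dagger a$ and $B=b^\dagger b$. Flux conservation, $\Psi^\dagger\Psi=\Phi^\dagger\Phi$, reads
\be\label{flux}
V^\dagger tV+A-B=0 .
\ee
The matrix $\tilde U$ maps the frame $Z=[\Psi,\eps\bar\Phi]$ to $Z'=[\Phi,\bar\Psi]$. Let $H=Z^\dagger Z=Z'^\dagger Z'$. For $\beta=2$ take $Z=\Psi$ and $Z'=\Phi$.

We begin with $a=1$. Almost surely $\det(1-\zeta^\dagger\zeta)\ne0$, because this real-rational function of $\tilde U$ is nonzero when $\tilde U$ simply connects the probes to $k$ of the other modes. On this set $V^\dagger tV$ is invertible, so \eqref{flux} is a regular constraint and its delta function is defined by the coarea formula. Also $H>0$, since the probe rows $(1,\eps\bar\zeta)$ of $Z$ and $(\zeta,1)$ of $Z'$ have no common null vector.

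\subsection{Change of variables}

At fixed $U_{11}$ (and fixed $U_{21}$ if $\beta=2$), the map $(V,\zeta)\mapsto(U_{12},U_{22})$ is triangular, with $U_{12}=-(U_{11}+D)V$. Its Jacobian is $|\det(U_{11}+D)|^{2k}$. Hence the law of $(V,\zeta)$ is
\be\label{kac}
p_\Psi(\Phi)\,\Big\langle|\det(U_{11}+D)|^{2k}\ \Big|\ \tilde U\Psi=\Phi\Big\rangle\,dV\,d\zeta .
\ee
Here $p_\Psi$ is the density of $Y=\tilde U\Psi$ relative to $\delta(\Psi^TY-\eps Y^T\Psi)\,dY$, or to $dY$ for $\beta=2$. For a matrix with a density on $\cS_{n+k}$ this is an ordinary change of variables. It extends to $\tilde U$ by adding a Gaussian element of $\cS_{n+k}$ whose variance tends to zero. The limit is allowed because the only singular factor of $p_\Psi(\Phi)$ is the delta function of the regular constraint \eqref{flux}, as we now check.

If $\Psi=\binom01$ then $Y=\binom{U_{12}}{U_{22}}$. By \eqref{jacobi}, $U_{22}$ has density proportional to $\det(1-U_{22}^\dagger U_{22})^{(n-k-\eps)/2}$ on $\cS_k$. Given $U_{22}$, the block $U_{12}$ is uniform subject to $Y^\dagger Y=1$, and $\int\delta(Y^\dagger Y-1)\,dU_{12}\propto\det(1-U_{22}^\dagger U_{22})^{n-k}$. So in this case $p_\Psi(Y)\propto\delta(Y^\dagger Y-1)\det(1-U_{22}^\dagger U_{22})^{-(n-k+\eps)/2}$.

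A general $\Psi$ is reached by a unitary rotation and right multiplication by $(\Psi^\dagger\Psi)^{1/2}$. This multiplies $dY$, the symmetry delta function and the unitarity delta function by the powers $n+k$, $-(k-\eps)$ and $-k$ of $\det\Psi^\dagger\Psi$. It multiplies $\det H$ by the second power. Therefore
\be\label{pPsi}
p_\Psi(\Phi)\propto\delta(\Psi^\dagger\Psi-\Phi^\dagger\Phi)\,(\det H)^{-(n-k+\eps)/2}.
\ee
For $\beta=2$ the exponent is $-n$.

\subsection{Moments of the determinant}

Let $p=k/\theta$ and $d\varpi(v)=|\Delta(v)|^{4/\beta}\prod_{l=1}^p[v_l(1-v_l)]^{2/\beta-1}dv$ on $[0,1]^p$. For $U'$ uniform in $\cU_m$, $F_0=1$ and $F_1\in\cS_m$, it is known that
\be\label{moment}
\big\langle|\det(F_0+F_1U')|^{2k}\big\rangle\propto\int\prod_{l=1}^p\det\big(v_lF_0F_0^\dagger+(1-v_l)F_1F_1^\dagger\big)^\theta\,d\varpi(v),
\ee
with a constant depending only on $m,k,\beta$. Indeed, both sides are multiples of ${}_2F_1^{(2/\beta)}(-p,-p;1+\beta(\theta m-1)/2;F_1F_1^\dagger)$. On the left this follows from the Faraut-Kor\'anyi expansion,\cite{fk} and on the right from Kaneko's generalized Selberg integral and Pfaff's transformation.\cite{kan,forr} The case $\beta=2$ is in Ref.~\onlinecite{fkh}.

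By the Cauchy-Binet formula, the right side of \eqref{moment} depends only on the polynomial $X\mapsto\det(F_0+F_1X)$ on all $m\times m$ matrices, and does so continuously. So \eqref{moment} holds whenever this polynomial is a multiple of $\det(X_0+FXF^T)$ with $X_0\in\cS_n$ and $F$ of size $n\times m$. To see this, approximate $X_0$ by invertible elements of $\cS_n$, for which the determinant is $\det X_0\det(1+F^TX_0^{-1}FX)$. For $\beta=2$, \eqref{moment} holds for all $F_0,F_1$.

Let $O$ be an isometry onto the orthogonal complement of $Z$. Conditionally on $\tilde U\Psi=\Phi$, invariance gives
\be
\tilde U=Z'H^{-1}Z^\dagger+\bar OU'O^\dagger,\qquad U'\text{ uniform in }\cU_{n-k}.
\ee
Let a subscript 1 on $Z,Z',O$ select the first $n$ rows. Since $\bar D=\eps D^\dagger$, we have $DZ_1+Z_1'=[0,t\bar V]$. Apply $\left(\begin{smallmatrix}U_{11}+D&U_{12}\\0&1\end{smallmatrix}\right)$ to the basis $[\eps\bar\Phi,O,\Psi]$. The result is block triangular, with diagonal blocks $[t\bar V,DO_1+\bar O_1U']$ and $1$. If $E$ is an isometry onto the orthogonal complement of $t\bar V$, it follows that
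\be
|\det(U_{11}+D)|^2=\frac{\det(V^Tt^2\bar V)}{\det H}\,|\det(F_0+F_1U')|^2,\qquad F_0=E^\dagger DO_1,\quad F_1=E^\dagger\bar O_1 .
\ee
The two determinants are proportional for every matrix $U'$, so \eqref{moment} applies.

Put $Q(v)=1-vt$ and $W=[-DV,Q(v)\bar V]$. We have $OO^\dagger=1-ZH^{-1}Z^\dagger$ and $\bar OO^T=1-Z'H^{-1}Z'^\dagger$. Since $E^\dagger t\bar V=0$, also $-E^\dagger DZ_1=E^\dagger Z_1'=E^\dagger W$. Hence
\be
vF_0F_0^\dagger+(1-v)F_1F_1^\dagger=E^\dagger\big(Q(v)-WH^{-1}W^\dagger\big)E .
\ee
Evaluating a bordered determinant by two different Schur complements gives
\be\label{border}
\det H\,\det(V^Tt^2\bar V)\det\big(vF_0F_0^\dagger+(1-v)F_1F_1^\dagger\big)
=\left|\det\begin{pmatrix}Q(v)&W&t\bar V\\W^\dagger&H&0\\V^Tt&0&0\end{pmatrix}\right|
=\det Q(v)\,|\det M(v)| .
\ee
Using \eqref{flux} and $[v+(1-v)d^2]Q(v)=d^2+v(1-v)t^2$, the Hermitian matrix $M$ is
\be\label{M}
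M(v)=\begin{pmatrix}
vA+(1-v)B+v(1-v)V^\dagger\frac{t^2}{Q(v)}V&b^\dagger\bar a&V^\dagger D^\dagger\frac{t}{Q(v)}\bar V\\[2pt]
\ast&(1-v)\bar A+v\bar B&\bar A-\bar B\\[2pt]
\ast&\ast&-V^T\frac{t^2}{Q(v)}\bar V
\end{pmatrix}.
\ee
For $\beta=2$ we have $E=1$ and $W=-DV$, the matrix $U'$ has size $n$, and $\bar O$ is replaced by an isometry onto $\Phi^\perp$. Then $M$ is just the upper left block of \eqref{M}. In all cases the conditional moment in \eqref{kac} is proportional to $(\det H)^{-2k}\cF$, where
\be
\cF=\int\prod_{l=1}^p\big[\det Q(v_l)\,|\det M(v_l)|\big]^\theta d\varpi(v).
\ee

\subsection{Gaussian form}

We now let $a$ vary, with $b=\zeta a$, and multiply \eqref{kac} by the Haar measure $|\det a|^{-2k}da$. Under right multiplication by $a$, the quantities $dV$, $\delta$, $\det H$ and $\cF$ acquire the powers $n$, $-k$, $2$ and $3k$ of $|\det a|^2$. We obtain the invariant measure
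\be\label{inv}
\delta(V^\dagger tV+A-B)\,(\det H)^{-m}\,\cF\,dV\,d\nu(a,b),\qquad m=\frac{n+3k+\eps}2 .
\ee
Here $d\nu=|\det a|^{2\eps}da\,d\zeta$, which is proportional to $\delta(a^Tb-\eps b^Ta)\,da\,db$ on the set $\det a\neq0$. For $\beta=2$, $m=n+2k$ and $d\nu=da\,db$. The law of the probe wave is recovered by multiplying \eqref{inv} by any positive function that has the same finite integral over every orbit.

The matrix $H$ lies in the cone of positive matrices $\left(\begin{smallmatrix}P&X^\dagger\\X&\bar P\end{smallmatrix}\right)$ with $X\in\cS_k$. This is a real ($\beta=1$) or quaternion ($\beta=4$) Wishart cone, so
\be
\int e^{-\Tr H'H/2}(\det H')^{m-k-\eps/2}\,dH'\propto(\det H)^{-m}.
\ee
Write $H'=(u\oplus\bar u)\left(\begin{smallmatrix}1&-c^\dagger\\-c&1\end{smallmatrix}\right)(u\oplus\bar u)^\dagger$ with $u\in GL_k(\mathbb C)$, $c\in\cS_k$ and $\|c\|<1$. Then $dH'$ corresponds to $|\det u|^{2(k+\eps)}du\,dc$. With $C=c^\dagger c$, the identity says that
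\[
(\det H)^m\int\det(1-C)^{(n+k)/2}e^{-\Tr\Psi^\dagger\Psi+\re\Tr c^\dagger\Psi^T\Phi}\,dc
\]
has constant orbit integrals. For $\beta=2$ use $(\det H)^me^{-\Tr H}$, and set $c=0$ from here on. We conclude that the probe wave has exactly the law induced by the positive measure
\be\label{exact}
\delta(V^\dagger tV+A-B)\,\cF\,\det(1-C)^{(n+k)/2}\,e^{-\Tr\Psi^\dagger\Psi+\re\Tr c^\dagger\Psi^T\Phi}\,dV\,d\nu\,dc,
\ee
after normalization.

\section{The large-$N$ limit}\label{sec:limit}

We treat (i) and (ii) together, with $k$ fixed. In case (i) we exchange the leads if necessary, so that $\lambda\le1/2$. In case (ii) we choose $\lambda=(\sum_jt_j^2)^{-1/2}=\sqrt{\theta/h}$. Put $Q_j=1-\lambda t_j$ and
\be
\omega_j=\frac{t_j}{Q_j}=\pm y_j(\lambda),\qquad\sigma^2=\sum_j\omega_j^2,\qquad
\kappa_n=\frac1{\lambda(1-\lambda)\sigma},\qquad\mu_n=\frac1\sigma\sum_j\omega_j .
\ee
The $\omega_j$ are bounded, and a fixed fraction of them are bounded away from zero, so $\sigma^2\asymp n$. The numbers $1/Q_j=1+\lambda\omega_j$ and $d_j^2/Q_j=1-(1-\lambda)\omega_j$ are bounded too. We have $\lambda\kappa_n\to0$ and
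\be
(\kappa_n,\mu_n)\to(\kappa,\mu)=\begin{cases}(0,0)&\text{in case (i)},\\(1,1-s'),\quad s'=s/\sqrt\theta,&\text{in case (ii)}.\end{cases}
\ee
The scaled variables are defined by
\be\label{scale}
a=\frac{\hat a}{\sqrt{1-\lambda}},\qquad b=\frac{\hat b}{\sqrt\lambda},\qquad c=\frac{\hat c}{\sigma\sqrt{\lambda(1-\lambda)}},\qquad v=\lambda+\frac x\sigma .
\ee
Let $\hat M$ be $M$ with its three block rows and columns divided by $\sigma\sqrt{\lambda(1-\lambda)}$, $1$ and $\sigma$. We put $\rho=1-\|c\|^2$. In this section $\lesssim$ hides constants independent of $n$ and of all integration variables.

\subsection{The Gaussian integral}

On the constraint \eqref{flux} we may replace $\Tr\Psi^\dagger\Psi$ by $\Tr[(1-\Lambda)\Psi^\dagger\Psi+\Lambda\Phi^\dagger\Phi]$ for any Hermitian $\Lambda$. We choose
\be
\Lambda=\lambda+(\tfrac12-\lambda)C,\qquad\text{and put}\qquad\Xi=\lambda(1-\lambda)C+\frac{C^2}{4(1-C)} .
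\ee
Bring $c$ to its real normal form by a unitary congruence, and let $c_i$ be its singular values. The exponent then splits into independent real coordinates of $Q^{1/2}V$, with coefficients $e_\pm=(1-\Lambda_it_j\pm d_jc_i)/Q_j$. Our choice of $\Lambda$ gives the key identity
\be\label{key}
e_+e_-=(1-c_i^2)(1+\omega_j^2\Xi_i),
\ee
as one checks by comparing two quadratic polynomials in $t_j$. In particular $\rho\lesssim e_\pm\lesssim1$.

Let $P_c$ be the resulting Gaussian law of $V$, under which different channels are independent. Up to a constant, \eqref{exact} becomes
\be\label{scaled}
\det(1-C)^{k/2}\prod_j\det(1+\omega_j^2\Xi)^{-1/2}\;e^{-q}\;\sigma^{k^2}\delta(V^\dagger tV+A-B)\,\hat\cF\;P_c(dV)\,d\nu(\hat a,\hat b)\,d\hat c,
\ee
where $q=\re\Tr[(1-\Lambda)A+\Lambda B-c^\dagger a^Tb]$ and
\be\label{Fhat}
\hat\cF=\int|\Delta(x)|^{4/\beta}\prod_l\left[\frac{v_l(1-v_l)}{\lambda(1-\lambda)}\right]^{2/\beta-1}\Big[|\det\hat M(v_l)|\prod_j\Big(1-\frac{\omega_jx_l}\sigma\Big)\Big]^\theta dx .
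\ee
For a diagonal matrix $\phi$, the same coordinates give the means
\be\label{means}
\langle V^\dagger\phi V\rangle_c=\sum_j\frac{\phi_j(1-\Lambda t_j)}{Q_j^2(1-C)(1+\omega_j^2\Xi)},\qquad
\langle V^T\phi DV\rangle_c=-c\sum_j\frac{\phi_jd_j^2}{Q_j^2(1-C)(1+\omega_j^2\Xi)} .
\ee

The delta function does not spoil concentration around these means. Split the channels into two sets, each containing a fixed fraction with $|\omega_j|\gtrsim1$. Since $e_\pm\lesssim1$, the contribution of either set to $V^\dagger tV$ has a characteristic function bounded by $(1+\|X\|^2/K)^{-n/K}$, where $X$ is the Fourier variable and $K$ a constant. Its density is therefore $O(\sigma^{-k^2})$.

Now let $\mathcal T$ be a sum over channels of quadratic forms in $Q^{1/2}V$ with bounded coefficients. Split $\mathcal T-\langle\mathcal T\rangle_c$ between the two sets, and for each part integrate the delta function over the other set. For every integer $\ell\ge0$ and every Hermitian $X$ this gives
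\be\label{conc}
\sigma^{k^2}\big\langle\delta(V^\dagger tV-X)\,|\mathcal T-\langle\mathcal T\rangle_c|^\ell\big\rangle_c\lesssim(\sqrt n/\rho)^\ell .
\ee

\subsection{Pointwise limit}

Fix $\hat a,\hat b,\hat c,x$. Then $C=\kappa_n\hat C/\sigma\to0$ and $\sigma^2\Xi\to\hat C+\kappa^2\hat C^2/4$. Also
\[
q\to\re\Tr\big[\hat A+(1+\kappa^2\hat C/2)\hat B-\kappa\hat c^\dagger\hat a^T\hat b\big],\qquad\prod_j(1-\omega_jx/\sigma)\to e^{-\mu x-x^2/2}.
\]
By \eqref{means}, the mean of $V^\dagger tV/\sigma$ tends to $\mu-\kappa\hat C/2$. The entries of $Q^{1/2}V$ tend to standard complex Gaussians, uniformly in $j$. By the central limit theorem, the centered matrix $V^\dagger tV/\sigma$ tends to the law with density proportional to $e^{-\Tr X^2/2}$. The bound on characteristic functions makes the densities converge uniformly. In \eqref{scaled} the density is evaluated at $(B-A)/\sigma\to\kappa\hat B$.

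By \eqref{conc}, the quadratic forms in $\hat M$ may be replaced by their means. The largest fluctuation is in the block $(1,3)$, and it is $O((\lambda n)^{-1/2})\to0$. The mean of $V^\dagger t^2Q(v)^{-1}V/\sigma^2$ tends to $1$. For the block $(1,3)$ we use
\[
\sum_j\frac{t_jd_j^2}{Q_j^3}=\sum_j\omega_j(1+\lambda\omega_j)(1-(1-\lambda)\omega_j)=-\sigma^2+O(\sigma+\lambda n).
\]
Dropping the hats in limiting expressions, we obtain
\be\label{Minf}
\hat M\to M_\infty(x)=\begin{pmatrix}1+\kappa x+\kappa^2B&\kappa b^\dagger\bar a&\kappa c^\dagger\\ \ast&\bar A+(1+\kappa x)\bar B&-\kappa\bar B\\ \ast&\ast&-1\end{pmatrix}.
\ee
The limit of \eqref{scaled}, integrated over $V$, is thus proportional to
\begin{align}\label{limit}
&\exp\Big\{-\re\Tr\Big[A+B+\frac{\kappa^2}2BC-\kappa c^\dagger a^Tb+\frac C2+\frac{\kappa^2C^2}8+\frac12\Big(\kappa B+\frac{\kappa C}2-\mu\Big)^2\Big]\Big\}\,d\nu\,dc\nonumber\\
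&\qquad\times\int_{1+\kappa x_l>0}|\Delta(x)|^{4/\beta}\prod_l(1+\kappa x_l)^{2/\beta-1}\big[e^{-\mu x_l-x_l^2/2}|\det M_\infty(x_l)|\big]^\theta dx .
\end{align}

\subsection{Domination}

It remains to justify the passage to the limit under the integrals. We first remove the poles of $1/Q(v)$. By \eqref{border}, replacing $v$ by $1/n+(1-2/n)v$ multiplies $\det Q(v)|\det M(v)|$ by at least $(1-2/n)^n$, and it shifts $x$ by $O(n^{-1/2})$. For an upper bound we may therefore assume $1/n\le v\le1-1/n$. Then $Q_j(v)/Q_j=1-\omega_jx/\sigma$ is at least $1/n$, and it is at least $1/2$ unless $|x|\gtrsim\sqrt n$. Since $\omega_jx/\sigma$ is bounded, we get
\be
Q_j/Q_j(v)\lesssim1+x^2,\qquad\prod_j(1-\omega_jx/\sigma)\le e^{-\mu_nx-x^2/K}.
\ee

By \eqref{means} and \eqref{conc}, every moment of $\hat M$, taken with the delta function, is now bounded by a polynomial in $\|\hat a\|,\|\hat b\|,\|\hat c\|,|x|$ and $1/\rho$. For $\beta=1,4$, the second block row and column of $\hat M$ each contain the conjugate of $(\hat A+\hat B)^{1/2}$ as a factor. So the bound on $\det\hat M$ keeps a factor $\det(\hat A+\hat B)$. The first bracket in \eqref{Fhat} is polynomially bounded for $\beta=1,2$. For $\beta=4$ its inverse square root is bounded in $L^{3/2}$ on unit intervals, uniformly in $n$. The $x$-integrands are therefore uniformly integrable.

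In the normal form of $c$, the form $q$ in $(\hat a,\hat b)$ splits into $2\times2$ blocks. These have determinant $(1-c_i^2)(1+z)$ and trace $2(1+z)$, where $z=(\frac12-\lambda)^2c_i^2/[\lambda(1-\lambda)]$. Hence $q\ge\frac\rho2\Tr(\hat A+\hat B)$. Moreover $n\|\Xi\|\gtrsim\|\hat c\|^2$ and $1+\|\Xi\|\gtrsim1/\rho$. For any fixed $\ell$ and large $n$ it follows that
\be
\prod_j\det(1+\omega_j^2\Xi)^{-1/2}\le(1+\|\Xi\|/K)^{-n/K}\lesssim\rho^{\ell}(1+\|\hat c\|)^{-\ell}.
\ee
Also $\rho^\ell e^{-q}\lesssim(1+\Tr(\hat A+\hat B))^{-\ell}$. So, for every $\ell$, the density \eqref{scaled} integrated over $V$ is eventually bounded by a multiple of
\be
(1+\|\hat a\|+\|\hat b\|+\|\hat c\|)^{-\ell}\det(\hat A+\hat B)^k,
\ee
without the determinant for $\beta=2$.

This bound is integrable for large $\ell$. Indeed, the measure $\det(A+B)^kd\nu$ is homogeneous, and its integral against $e^{-\Tr(A+B)}$ reduces to the convergent Hua integral $\int_{\cS_k}\det(1+\zeta^\dagger\zeta)^{-k-\eps}d\zeta$.\cite{hua} Since \eqref{limit} has positive mass, $(\hat a,\hat b,\hat c)$ converges in law to the normalized measure \eqref{limit}. Applying \eqref{means} and \eqref{conc} to $\phi=1$ and $\phi=f$, we also get, in probability,
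\be\label{lln}
\frac1nV^\dagger V\to1,\qquad\frac1nV^\dagger\Big(f-\frac gN\Big)V\to0 .
\ee

\section{Statistics of open channels}

Let $L=n^2\lambda(1-\lambda)$ and $\tilde b=\sqrt{1-\lambda}\,\hat b+\sqrt\lambda\,J\hat a$. By \eqref{Gw},
\be
\frac nL\,w^\dagger G^\dagger\phi\,Gw=(\tilde b^{-1})^\dagger\,\frac{V^\dagger\phi V}n\,\tilde b^{-1}.
\ee
In case (ii), $\lambda\to0$ and $\tilde b$ has the same limit as $\hat b$. In case (i), the measure \eqref{limit} reduces to
\be\label{open}
e^{-\Tr(A+B)}\det(A+B)^k\,d\nu,
\ee
again without the determinant for $\beta=2$. It is invariant under real rotations of the pair $(Ja,b)$, because $a^Tb-\eps b^Ta$ is an alternating function of that pair. So here too $\tilde b$ and $\hat b$ have the same limit law. Write $Y_k=(bb^\dagger)^{-1}$, with $b$ drawn from \eqref{limit}. By \eqref{gauss} and \eqref{lln},
\be\label{corner}
\frac1L\,\Omega^\dagger G^\dagger G\Omega\to Y_k,\qquad\frac1L\,\Omega^\dagger G^\dagger\Big(f-\frac gN\Big)G\Omega\to0 .
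\ee

These limits also hold when $\Omega$ is a standard complex Gaussian matrix independent of $U$. For $\beta=2$ it already is one. Otherwise use $2k$ probes and a $2k\times k$ isometry $\iota$ with $\iota^TJ\iota=0$. The matrix $[\iota,J\bar\iota]$ is unitary, and $wJ\bar\iota=-U\overline{w\iota}$ on $\mathcal W$. So $w\mapsto w\iota$ is a similarity from $\mathcal W$ onto $\mathbb C^{n\times k}$, and $\Omega\iota$ is standard complex Gaussian. Its limit in \eqref{corner} is $\iota^\dagger Y_{2k}\iota$. The measure \eqref{limit} is invariant under $(a,b)\mapsto(\bar oa,ob)$ for unitary $o$, so this limit has the law of the upper left $k\times k$ corner of $Y_{2k}$. That corner has the law of $Y_k$, by \eqref{corner} applied to the first $k$ columns.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $G^\dagger G/L$, padded with zeros, and let $\tau$ be their sum. By \eqref{corner} and the Paley-Zygmund inequality, $\tau$ is tight. The pairs $(\alpha,\tau)$ with $\sum\alpha_i\le\tau\le K$ form a compact set in the product topology, so $(\alpha,\tau)$ is tight. Put $\alpha_0=\tau-\sum_{i\ge1}\alpha_i$, which may be positive in the limit. The functions
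\be
\mathcal E(z)=e^{-z\alpha_0}\prod_{i\ge1}(1+z\alpha_i)^{-1},\qquad z\ge0,
\ee
are continuous in $(\alpha,\tau)$, because $\alpha_i\le\tau/i$, and they separate points. Gaussian integration in \eqref{corner} shows that every limit point satisfies
\be\label{EY}
\Big\langle\prod_{l=1}^k\mathcal E(z_l)\Big\rangle=\Big\langle\exp\Big(-\sum_{l=1}^kz_l(Y_k)_{ll}\Big)\Big\rangle .
\ee
By the Stone-Weierstrass theorem the limit is unique, and it depends only on $\beta,\kappa,\mu$.

Since $Y_k$ is unitarily invariant, \eqref{EY} also shows that
\be\label{rep}
Y_k\overset{\rm law}{=}\alpha_0+\sum_{i\ge1}\alpha_i\chi_i\chi_i^\dagger,
\ee
with independent standard complex Gaussian vectors $\chi_i\in\mathbb C^k$. If only finitely many $\alpha_i$ were nonzero, the right side would have a repeated eigenvalue for large $k$. But $b$ has a density, so $Y_k$ has simple spectrum. Thus almost surely $\alpha_i>0$ for all $i\ge1$.

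Finally we return to $r$. Apply the Paley-Zygmund inequality to an off-diagonal entry of the second limit in \eqref{corner}. It shows that $G^\dagger fG=(g/N)G^\dagger G+o(L)$ in Hilbert-Schmidt norm, in probability. Since $G^T$ has the law of $\pm G$, also $GfG^\dagger=(g/N)GG^\dagger+o(L)$. The matrices $f^{1/2}G^\dagger Gf^{1/2}$ and $GfG^\dagger$ have the same spectrum. By Weyl's inequality, the eigenvalues of $f^{1/2}G^\dagger fGf^{1/2}$ are therefore $(g/N)^2L(\alpha_i+o(1))$. For $\beta=4$ they come in equal pairs. As $L\to\infty$, \eqref{reduction} gives
\be\label{final}
\big(\lambda(1-\lambda)g^2R_i\big)_{i\ge1}\to\big(\theta^2/\alpha_{i/\theta}\big)_{i\ge1}.
\ee

\subsection{Below the threshold}

In case (i) the limit in \eqref{final} depends only on $\beta$. The ideal cavity with $N_1=N_2$ belongs to this case, with $\lambda=1/2$ and $g=N$. This proves (i).

As a check, take $\beta=2$ and let lead 2 be ideal. To first order in $\gamma$, the series of Ref.~\onlinecite{rmnv} multiplies \eqref{jacobi} by $1+(N^2N_1^{-2}\sum_iR_i-N)\Tr\gamma$. In the ideal cavity, conditioning on $R_1>x$ multiplies all $T_i$ by $1-x$. Therefore
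\be
\Pr(R_1>x)\approx(1-x)^{N_1N_2}\Big(1+x\frac{NN_2}{N_1}\Tr\gamma\Big).
\ee
Solving $g_1=g_2$ to first order gives $\lambda(1-\lambda)g^2\approx N_1N_2-(NN_2/N_1)\Tr\gamma$, in agreement with \eqref{expo}.

\subsection{At the threshold}

Put $\kappa=1$, $\mu=1-s'$ and $u=1+x$ in \eqref{limit}, and eliminate the last block of \eqref{Minf}. The limit law becomes the marginal of
\begin{align}\label{crit}
&e^{-\mathcal A}\,|\Delta(u)|^{4/\beta}\prod_{l=1}^{k/\theta}u_l^{2/\beta-1}\big[e^{s'u_l-u_l^2/2}\det\mathcal M(u_l)\big]^\theta\,du\,d\nu(a,b)\,dc,\qquad u_l>0,\\
&\mathcal A=\re\Tr\Big[A-c^\dagger a^Tb+\frac{BC}2+\frac{C^2}8+\frac12\Big(B+\frac C2+s'\Big)^2\Big],\qquad
\mathcal M(u)=\begin{pmatrix}u+B+C&b^\dagger\bar a-c^\dagger\bar B\\a^Tb-\bar Bc&\bar A+u\bar B+\bar B^2\end{pmatrix}.\nonumber
\end{align}
For $\beta=2$ we have $c=0$ and $\mathcal M=u+B$. By \eqref{final}, $g^2R_i/\sqrt h\to\xi_i=\theta^{3/2}/\alpha_{i/\theta}$.

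We next show that $\alpha_0=0$. By \eqref{rep}, it suffices to prove that $\Pr(\|B\|\le B_0)\to0$ as $k\to\infty$, for each fixed $B_0$. On this event, apply the injective map
\be
(a,b,c,u_l)\mapsto\big(a/2,\ \ell b,\ c/2,\ u_l'\big),\qquad u'_l=\big(\sqrt{u_l}/2+\ell\sqrt{B_0}\big)^2,
\ee
with $\ell\ge1$. Below, $K$ is an absolute constant, while $K'$ may depend on $\ell,B_0,s$.

The map multiplies $|\Delta(u)|^{4/\beta}\prod u_l^{2/\beta-1}du\,d\nu\,dc$ by at least $e^{-Kk^2}\ell^{k^2/2}$. This is because $\cS_k$ has real dimension at least $k^2/2$, the measure $u^{-1/2}du$ is halved, and the $u_l$ and their differences shrink by at most a factor $4$.

For $\|B\|\le\ell^2B_0$ we have $|\mathcal A-\mathcal A_0|\le\mathcal A_0/2+K'k$, where $\mathcal A_0=\Tr(A+C^2/4)$. The map divides $\mathcal A_0$ by at least $4$, and $u_l'\le u_l/2+K'$. So the exponential factors lose at most $e^{K'k}$.

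The quadratic form of $\mathcal M(u)$ on a vector $(x,y)$ is
\[
\|bx+\bar ay\|^2+\|cx-\bar By\|^2+u\|x\|^2+u\|\bar by\|^2 .
\]
It increases with $u$. When $u\ge\|B\|$, it lies within absolute constant factors of $(u+C)\oplus(\bar A+u\bar B)$, or of $u$ for $\beta=2$. Since $u_l'\ge\max(u_l/4,\ell^2B_0)$, each $\det\mathcal M$ loses at most $e^{Kk}$.

Altogether $\Pr(\|B\|\le B_0)\le e^{Kk^2+K'k}\ell^{-k^2/2}$, which tends to zero for a large fixed $\ell$. So $\alpha_0=0$, and \eqref{EY} becomes
\be\label{laplace}
\Big\langle\prod_{l=1}^k\prod_{i\ge1}\Big(1+\frac{\theta^{3/2}z_l}{\xi_i}\Big)^{-1/\theta}\Big\rangle
=\Big\langle\exp\Big(-\sum_{l=1}^kz_l\,[(bb^\dagger)^{-1}]_{ll}\Big)\Big\rangle
\ee
for all even $k$ and $z_l\ge0$, where the right side is an average over \eqref{crit}. These identities determine the law of $(\xi_i)$.

This law is not a rescaling of the one in (i). If it were, \eqref{rep} and $\alpha_0=0$ would make $\Tr B$ under \eqref{open} stochastically smaller than a multiple of $\Tr B$ under \eqref{crit}. Under \eqref{open}, $\langle e^{2\Tr B}\rangle=\infty$. Under \eqref{crit}, all exponential moments of $\Tr B$ are finite, because $\mathcal A\ge\Tr[A/2+C^2/8+(B+C/2+s')^2/2]$. This proves (ii).

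\section{Beyond the threshold}

In case (iii), $d_j\le\eta^{-1/2}$ and $n^{-1}\sum_jd_j^2\le1-\eta$. By \eqref{reduction} and the Neumann series, it suffices to find $m=m(\eta)$ such that $\|(S_0^\dagger d)^m\|\le3/4$ with probability tending to one.

Regard $\langle\|(S_0^\dagger d)^m\|^\ell\rangle$ as a function of complex $d_j$, one for each channel. It is subharmonic in each variable. It does not depend on their phases, because $\phi S_0\phi$ has the law of $S_0$ for diagonal unitary $\phi$. It therefore increases with each $|d_j|$. By Helly's theorem, every subsequence has a further subsequence along which the $N$ ordered values $d_j$ are bounded by $\psi(j/N)$. Here $\psi$ is continuous and nondecreasing, $\psi\le\eta^{-1/2}$ and $\int_0^1\psi^2\le1-\eta/2$. To bound the moment we may replace $d_j$ by $\psi(j/N)$.

We now use the coupling of Collins and Male.\cite{cm} The eigenvectors of $S_0$ are Haar distributed in the orthogonal, unitary or symplectic group, and its ordered eigenphases converge uniformly to their quantiles. So, up to a common conjugation and errors $o(1)$ in norm, $S_0$ and $d$ are continuous functions of two independent Gaussian matrices of class $\beta$. Norms of polynomials in such matrices converge to their values for free semicircular elements.\cite{strong} Hence $\|(S_0^\dagger d)^m\|\to\|(\mathsf u\psi)^m\|$ in probability, where $\mathsf u$ is a Haar unitary free from $\psi$. Haagerup and Larsen\cite{hl} proved that
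\be
\|(\mathsf u\psi)^m\|\le(m+1)\|\psi\|_\infty\|\psi\|_2^{m-1}.
\ee
Choose $m(\eta)$ so that the right side is at most $1/2$. For the original $d$, bounded convergence and Markov's inequality give $\limsup\Pr(\|(S_0^\dagger d)^m\|>3/4)\le(2/3)^\ell$ for every $\ell$. This proves (iii).

\section{Conclusion}

Starting from the exact law \eqref{exact}, we determined the statistics of open channels in cavities with two non-ideal leads, for $\beta=1,2,4$ and barriers satisfying the bounds of the Theorem. Below the threshold, the effect of the barriers on this scale is to replace $N_1N_2$ by $\lambda(1-\lambda)g^2$. At the threshold there is a one-parameter family of universal laws in each class, and time-reversal symmetry enters through the matrix $c$ in \eqref{crit}.

Several questions are not addressed here. We have not treated the bulk of the spectrum, the fluctuations of $R_1$ in regime (iii), or the crossover between (ii) and (iii). Our hypotheses also exclude barriers in which a few nearly ideal channels dominate the sums $g_1$ and $g_2$. For $\beta=2$ one expects \eqref{laplace} to describe the hard-edge Pearcey process,\cite{kmw} and it would be interesting to know whether the laws for $\beta=1,4$ are Pfaffian.

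\end{document}
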